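# Testing Targeting with Propensity Scores: Sharp Inequalities and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lee and Salanié (2026), an instrument value targets a treatment when it maximizes that treatment's mean utility. We study how far their restrictions on propensity scores can be improved, and derive a stronger, non-convex family of *covering inequalities*. In their additive model with a reference treatment, and for positive propensity scores, these inequalities determine exactly which instrument values can be the only one to target a given treatment. With three treatments, two of them targeted, they are also sharp for one-to-one targeting. If additivity and the reference treatment are both dropped, and each treatment has a single targeting value, they are sharp in every dimension and can be checked in polynomial time. Neither assumption can be restored. With additivity, sharpness fails in a ten-treatment example. With a reference treatment and a growing number of treatments, testing one-to-one targeting or strict targeting is NP-hard, even against alternatives at a fixed distance from the model.

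## Introduction

To interpret an experiment with several arms and several treatments, the analyst must usually say which arm promotes which treatment. Lee and Salanié (2026, hereafter LS) formalize this in an additive random-utility model (ARUM) with a reference treatment, whose mean value does not respond to the instrument. An instrument value *targets* a treatment if it gives that treatment its highest mean value.

The empirical content of this idea is known in its strongest version. Targeting is *universal* when it is both one-to-one and strict, so that an arm changes the mean value of its own treatment only. Bai, Huang, and Tabord-Meehan (2026) give the sharp testable implications of that case, extending those of Kitagawa (2015) for the binary model. Universal targeting excludes spillovers, however: an invitation to one training program cannot make another program more attractive. For targeting in general, LS obtain two families of linear inequalities. They propose to use them to screen candidate pairs of instrument values and treatments, and then to check that the surviving pairs are compatible. They do not claim that these inequalities are sharp.

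We show that both families are weakened forms of a single set of *covering inequalities*, with one inequality for each subset of instrument values. We then prove three sharpness results.

- **Screening.** In the LS model with positive propensity scores, a closed-form condition is necessary and sufficient for a given value to be the only one that targets a given treatment in some rationalization. This holds for any number of treatments and instrument values (Proposition 2).
- **Three treatments.** In the same setting, with two targeted treatments and the reference treatment, we obtain the sharp implications of one-to-one targeting (Proposition 3). They define a non-convex set, so no system of linear inequalities is sharp even in the $3\times3$ model.
- **Any dimension.** Suppose that utilities are increasing, but not necessarily additive, in the mean values. Suppose also that every treatment, including the control, has exactly one targeting value. Then the covering inequalities are sharp (Proposition 4).

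Two lower bounds show where the improvement stops. In the LS model, deciding whether propensity scores are consistent with a given one-to-one targeting is NP-hard, and the same is true of strict targeting (Proposition 5). Unless P = NP, the tractable sharp test for universal targeting therefore extends to neither of its two components. Hardness does not depend on additivity; it comes from the reference treatment. Additivity has implications of its own, which the covering inequalities miss (Proposition 6).

Several of our ingredients have precedents. The inequalities that compare two instrument values rest on the set comparisons of Pakes and Porter (2024); see also Miranda (2026). Miranda (2026) and Kaido and Ponomarev (2025) give general methods for testing a fixed list of admissible response vectors. Here the list depends on the unknown mean values, which is why convexity fails. Kaji (2026) obtains acyclic response vectors from individual-specific costs of leaving the assigned arm, while the model of Proposition 4 has a ranking of the arms that is common to all individuals. That proposition is analogous to Edmonds' (1973) theorem on packing branchings, and its proof combines Prim's (1957) greedy algorithm with a fixed-point argument. Hardness results for other probabilistic consistency problems appear in Pitowsky (1991) and Smeulders, Cherchye, and De Rock (2021).

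Section 1 sets out the framework and Section 2 derives the covering inequalities. Section 3 presents the sharpness results, and Section 4 the lower bounds. The longer proofs are in the Appendices.

## 1 The Framework

Treatments take values in a finite set $\mathcal T$ and the instrument in a finite set $\mathcal Z$, each with at least two elements. The potential treatments $T_i(z)$ of observation $i$ form its *response vector*. We only use the generalized propensity scores
$$P(t|z)=\Pr(T_i=t\mid Z_i=z).$$
We write $P(S|z)=\sum_{t\in S}P(t|z)$, and call $P$ *positive* if all of its entries are. A model *rationalizes* $P$ if it generates these probabilities. Conditions are *sharp* if they hold exactly when $P$ can be rationalized.

**Assumption 1 (Index model).** There are mean values $U_z(t)$, common to all observations, and random continuous, strictly increasing functions $(V_{it})_{t\in\mathcal T}$, independent of $Z_i$, such that
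$$T_i(z)=\arg\max_{t\in\mathcal T}V_{it}(U_z(t)).$$
The maximizer is almost surely unique.

**Assumption 2 (ARUM).** In addition, $V_{it}(x)=x+u_{it}$, where $(u_{it})_{t\in\mathcal T}$ has a density and full support.

**Assumption 3 (Reference treatment).** There is a treatment $0$ with $U_z(0)=0$ for all $z$.

We call the combination of all three the *LS model*. Assumption 1 alone allows, for instance, subsidies $U_z(t)$ whose marginal utility differs across individuals and treatments.

**Definition 1 (Targeting, after LS).** Let $Z^*(t)=\arg\max_zU_z(t)$. If $Z^*(t)\neq\mathcal Z$, its elements *target* $t$. Targeting is *one-to-one* if each targeted treatment has one targeting value and no value targets two treatments. It is *strict* if, for each $t$, $U_z(t)$ is constant over $z\notin Z^*(t)$.

Under Assumption 3, $Z^*(0)=\mathcal Z$. The inequalities (2.2) and (2.3) of LS can then be written together as
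$$P(t'|z)+P(t|w)\le1\qquad\text{if } z\in Z^*(t),\ w\in Z^*(t'),\ t\ne t'.\tag{1.1}$$
Their screening step uses $t'=0$, and their compatibility step uses two targeted treatments.

## 2 Covering Inequalities

**Proposition 1 (Covering).** *Let Assumption 1 hold and take a nonempty $B\subset\mathcal Z$. For each $t$, let $z_t$ maximize $U_z(t)$ over $z\in B$. Then almost every observation has $T_i(z_t)=t$ for some $t$, so that*
$$\sum_{t\in\mathcal T}P(t|z_t)\ge1.$$
*Under Assumption 2, the inequality is strict if $U_{z_s}(s)>U_{z_t}(s)$ for some $s$ and $t$.*

*Proof.* Let $t$ maximize $V_{it}(U_{z_t}(t))$. For every $s$,
$$V_{is}(U_{z_t}(s))\le V_{is}(U_{z_s}(s))\le V_{it}(U_{z_t}(t)),$$
so $T_i(z_t)=t$. Under the last condition, the interval
$$U_{z_s}(t)-U_{z_s}(s)<u_{is}-u_{it}<U_{z_t}(t)-U_{z_t}(s)$$
is nonempty. On it, $T_i(z_s)=s$ and $T_i(z_t)=t$ both hold when the other shocks are low enough. This overlap has positive probability by full support. $\square$

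The maximizers $z_t$ are unknown, except when $B$ contains an element of $Z^*(t)$. Define
$$g_t(B)=\begin{cases}\min_{z\in B\cap Z^*(t)}P(t|z)&\text{if }B\cap Z^*(t)\neq\emptyset,\\ \max_{z\in B}P(t|z)&\text{otherwise.}\end{cases}$$
Proposition 1 gives the *covering inequalities*
$$C(B)\equiv\sum_{t\in\mathcal T}g_t(B)\ge1\qquad\text{for all nonempty }B\subset\mathcal Z.\tag{2.1}$$
An analyst who has no hypothesis on $Z^*(t)$ can always use the maximum for that treatment.

To compare them with (1.1), take $B=\{z,w\}$, $z_t=z$ and $z_{t'}=w$. Since the two rows of $P$ add up to two, we obtain
$$P(t'|z)+P(t|w)+\sum_{s\ne t,t'}\min\{P(s|z),P(s|w)\}\le1.\tag{2.2}$$
The LS inequalities omit the last sum.

There are exponentially many covering inequalities, but they are easy to check when each $Z^*(t)$ is a singleton $\{\tau(t)\}$. Adding $\tau(t)$ to a nonempty $B$ changes $g_t$ by $P(t|\tau(t))-\max_{w\in B}P(t|w)$. Adding another value $z$ changes it by zero if $\tau(t)\in B$, and by $(P(t|z)-\max_{w\in B}P(t|w))^+$ otherwise. These increments are nonincreasing in $B$. Hence $C$ is submodular on the sets that contain any fixed $w$, and it can be minimized over them in polynomial time (Grötschel, Lovász, and Schrijver, 1981). A reference treatment is handled by replacing $g_0(B)$ with $P(0|w)$ in each of these problems.

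## 3 Sharpness

### 3.1 Which Instrument Value Can Target a Treatment?

With $t'=0$, inequality (2.2) gives the best possible screening step.

**Proposition 2 (Sharp screening).** *Let $P$ be positive, and fix $z\in\mathcal Z$ and $t\neq0$. Some LS model with $Z^*(t)=\{z\}$ rationalizes $P$ if and only if*
$$P(0|z)+P(t|w)+\sum_{s\ne0,t}\min\{P(s|z),P(s|w)\}<1\qquad\text{for all }w\ne z.\tag{3.1}$$

The slack in (3.1) equals
$$\max\{P(S|z)-P(S|w):\ t\in S,\ 0\notin S\}.\tag{3.2}$$
A candidate $z$ is therefore ruled out only when some rival $w$ gives at least as much probability to every set of active treatments that contains $t$. Comparing $z$ with several rivals at once adds nothing.

### 3.2 Three Treatments

Now let $\mathcal T=\{0,1,2\}$, and let $\mathcal Z$ consist of $1$, $2$, and any number of other values.

**Proposition 3 (One-to-one targeting with three treatments).** *Let $P$ be positive. Some LS model with $Z^*(1)=\{1\}$ and $Z^*(2)=\{2\}$ rationalizes $P$ if and only if*

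*(i) $P(1|1)>P(1|2)$ and $P(2|2)>P(2|1)$; and*

*(ii) for each $t\in\{1,2\}$ and $w\notin\{1,2\}$, either $P(t|t)>P(t|w)$ or $P(0|t)<P(0|w)$.*

Relative to a control arm, a targeting arm must raise either the take-up of its own treatment or total take-up. It need not raise both.

**Example 1 (Non-convexity in the $3\times3$ model).** List the treatments in the order $0,1,2$, and let
$$P(\cdot|1)=(0.3,\,0.5,\,0.2),\qquad P(\cdot|2)=(0.1,\,0.1,\,0.8).$$
By Proposition 3, the control rows $(0.2,\,0.45,\,0.35)$ and $(0.35,\,0.6,\,0.05)$ can each be rationalized. Their average $(0.275,\,0.525,\,0.2)$ violates (ii) for $t=1$. Yet, being an average, it satisfies every linear inequality that the model implies.

### 3.3 Any Number of Treatments

Suppose that no treatment is a reference treatment, and that each has a single targeting value. For example, assignment to the control arm may itself encourage the control treatment. Bai, Huang, and Tabord-Meehan (2026) find that this possibility matters in their application.

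**Proposition 4 (Sharpness in the index model).** *Take any map $\tau:\mathcal T\to\mathcal Z$. Some model that satisfies Assumption 1, with $Z^*(t)=\{\tau(t)\}$ for all $t$, rationalizes $P$ if and only if*
$$\sum_{t:\,\tau(t)\in B}P(t|\tau(t))+\sum_{t:\,\tau(t)\notin B}\max_{z\in B}P(t|z)\ge1\qquad\text{for all nonempty }B\subset\mathcal Z.\tag{3.3}$$

An instrument value may target several treatments, or none. By Section 2, condition (3.3) can be checked in polynomial time.

The difficulty in the proof is that the response groups and the mean values must be found together. We treat the shortfalls $U_{\tau(t)}(t)-U_z(t)$ as prices, and build a population whose composition varies continuously with them. A fixed point then clears all markets, except possibly those with a zero price. The population is designed so that a zero price would force a covering inequality to bind.

## 4 Lower Bounds

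### 4.1 The Reference Treatment

Under Assumption 3, each observation has a set of treatments that it could ever prefer to the reference treatment:
$$A_i=\{t\neq0:\ V_{it}(\max_zU_z(t))>V_{i0}(0)\}.$$
Almost surely,
$$T_i(z)\in A_i\cup\{0\}\ \text{ for all }z,\qquad T_i(z)\ne0\ \text{ if $z$ targets some }t\in A_i.\tag{4.1}$$
The data thus bound the marginals of a random set from above, and the probabilities that it meets other sets from below.

**Example 2 (Four treatments).** Let $z=t$ target $t$ for $t=1,2,3$, with $P(t|t)=P(0|t)=0.5$. For each pair $\{s,t\}\subset\{1,2,3\}$, add an instrument value under which $s$, $t$ and $0$ have probabilities $0.45$, $0.45$ and $0.1$.

Each active treatment has its highest take-up in its own arm. This implies all covering inequalities, since $g_t(B)\ge P(t|w)$ for every $t$ when $w$ minimizes $P(0|w)$ over $B$. However, any $A\subset\{1,2,3\}$ meets at most $1+|A|$ of the three pairs. Taking expectations and using (4.1) gives $2.7\le2.5$, a contradiction. Both conclusions survive a small perturbation that makes $P$ positive.

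One could add the violated inequality to the list. The next result shows that no efficient test completes the list as the number of treatments grows, unless P = NP. Let
$$d(P,P')=\max_{z}\max_{S}|P(S|z)-P'(S|z)|.$$

**Proposition 5 (Testing targeting is NP-hard).** *Fix one of two restrictions:*

*(a) one-to-one targeting; or*

*(b) strict targeting, with at most three treatments targeted by any instrument value.*

*There is an absolute constant $\delta>0$ such that, given $K$ and a positive rational matrix $P$ with $\mathcal Z=\mathcal T=\{0,\dots,K\}$, it is NP-hard to distinguish between the following cases.*

***Yes:** $P$ is rationalized by an LS model that satisfies the restriction and in which $z=t$ targets $t$ for all $t\geq1$.*

***No:** $d(P,P')>\delta$ for every $P'$ generated by a model that satisfies Assumptions 1 and 3 and in which $z=t$ targets $t$ for all $t\ge1$.*

Hardness is therefore not confined to the boundary of the model. Consider a statistical test that runs in polynomial time on a sample of polynomial size. Suppose that it rejects with probability at most $1/3$ in the first case and at least $2/3$ in the second. Since samples from $P$ can be simulated, such a test would imply NP $\subset$ BPP.

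### 4.2 Additivity

Dropping the reference treatment alone does not make the covering inequalities sharp.

**Proposition 6 (Additivity has further implications).** *There is a positive $P$ with $\mathcal Z=\mathcal T$ and $|\mathcal T|=10$ that satisfies (3.3) for $\tau(t)=t$, strictly whenever $|B|\ge2$, but is not rationalized by any ARUM with $Z^*(t)=\{t\}$ for all $t$.*

By Proposition 4, an index model with the same targeting does rationalize this matrix. The example has two identical halves, and additivity forces a certain sum of costs in each half to exceed its counterpart in the other.

## Concluding Remarks

In practice, the LS screening step can be replaced with (3.1), and their compatibility step with (2.1). With three treatments, Proposition 3 completes the analysis of one-to-one targeting when both active treatments are targeted. With many treatments and a reference treatment, any efficient valid test must miss some violations, under standard complexity assumptions.

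We have not used outcomes or studied inference. We also leave open the form of the sharp conditions in the LS model with a fixed number of treatments above three, and the complexity of the additive model without a reference treatment.

## Appendix A. Proofs for Section 3

Throughout the Appendices, *noise* means a vector that is uniform on $[-0.1,0.1]^{\mathcal T}$. We use a standard inversion result (see Berry, 1994).

**Lemma 1 (Inversion).** *Let $u$ have a density and finite means, and let $q$ be a positive probability vector. Some $U$ with $U(0)=0$ generates the choice probabilities $q$.*

*Proof.* The function $\mathbb E\max_s(U(s)+u_s)-\sum_sq_sU(s)$ is differentiable, and its gradient is the vector of choice probabilities minus $q$. Up to a constant, it is at least $(\min_sq_s)(\max_sU(s)-\min_sU(s))$. It therefore has a minimizer on $\{U(0)=0\}$. The first-order conditions match $q_s$ for $s\neq0$, and hence also for $s=0$. $\square$

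### Proof of Proposition 2

Necessity is the strict form of (2.2). It follows from Proposition 1 with $z_t=z$ and $z_0=w$, since $U_z(t)>U_w(t)$.

For sufficiency, let $p=P(\cdot|z)$. Choose $\eta>0$ smaller than every $P(0|w)$ and every slack (3.2), for $w\neq z$. With probability $\eta$, let $u_s=\log p_s+\varepsilon_s$, where the $\varepsilon_s$ are independent standard Gumbel variables. With probability $(1-\eta)p_s$, the observation belongs to *group $s$*, whose shocks equal noise plus the following center:

- for $s=0$: $1$ in coordinate $0$;
- for $s=t$: $11$ in coordinate $t$;
- for $s\neq0,t$: $11$ in coordinate $s$ and $10$ in coordinate $t$.

All other coordinates of the centers are zero. This distribution satisfies Assumption 2.

Set $U_z\equiv0$. Group $s$ then chooses $s$, and the choice probabilities are $p$. For $w\ne z$, Lemma 1 gives a $U_w$ with $U_w(0)=0$ that generates $P(\cdot|w)$. It remains to show that $U_w(t)<0$.

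Suppose that $U_w(t)\ge0$. Under $w$, every group $s\ne0$ prefers $t$ to $0$. Since $P(0|w)>\eta$, some members of group $0$ choose $0$, which implies $U_w(s)\le1.2$ for all $s$. Hence every member of a group $s\ne0$ chooses $s$ or $t$. For any $S$ with $t\in S$ and $0\notin S$, we get
$$P(S|w)\ge(1-\eta)P(S|z)\ge P(S|z)-\eta.$$
This contradicts the choice of $\eta$. $\square$

### Proof of Proposition 3

*Necessity.* Condition (ii) is (3.1). For (i), apply Proposition 1 to $B=\{1,2\}$. Taking $z_0=2$ gives $P(1|1)+P(2|2)+P(0|2)>1$, that is, $P(1|1)>P(1|2)$. Taking $z_0=1$ gives the other inequality.

*Sufficiency.* Set $U_1=(0,0,-3)$ and $U_2=(0,-3,0)$. A fraction $\eta$ of the population has standard normal shocks; let $N(\cdot|z)$ denote its choice probabilities. Define
$$p=\frac{P(\cdot|1)-\eta N(\cdot|1)}{1-\eta},\qquad q=\frac{P(\cdot|2)-\eta N(\cdot|2)}{1-\eta}.$$
Take $\eta>0$ so small that $p$ and $q$ are positive, $p_1>q_1$, and $q_2>p_2$. Also require that $\eta<\min_wP(0|w)$, and that each instance of (ii) holds with a margin larger than $\eta$.

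The rest of the population consists of six groups, whose shocks equal noise plus a center:

| Group | Center | Share |
|---|---|---|
| 11 | $(0,10,1)$ | $q_1$ |
| 22 | $(0,1,10)$ | $p_2$ |
| 10 | $(0,1,-1)$ | $\min(p_1-q_1,\ q_0)$ |
| 02 | $(0,-1,1)$ | $\min(q_2-p_2,\ p_0)$ |
| 12 | $(0,1,1)$ | $(p_1+q_2-1)^+$ |
| 00 | $(0,-1,-1)$ | $(1-p_1-q_2)^+$ |

Group $jk$ chooses $j$ under $z=1$ and $k$ under $z=2$. Both minima equal their first argument if $p_1+q_2\le1$, and their second otherwise. In either case the shares add up to one and generate $p$ and $q$. Rows $1$ and $2$ of $P$ are therefore matched. For each other $w$, take $U_w$ from Lemma 1. We must show that $U_w(1)<0$ and $U_w(2)<0$.

If not, we may assume by symmetry that $U_w(1)\ge\max(0,U_w(2))$. Under $w$, groups 11 and 10 then choose $1$, and groups 22 and 12 do not choose $0$.

Suppose that group 12 has a positive share and that some of its members choose $2$. Then $U_w(2)\ge-0.2$, so group 02 does not choose $0$ either. Since group 00 is empty in this case, $P(0|w)\le\eta$, which is impossible.

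Thus, in the six groups, everyone who chooses $1$ under $z=1$ does so under $w$, and everyone who avoids $0$ under $z=1$ does so under $w$. It follows that $P(1|w)\ge P(1|1)-\eta$ and $P(0|w)\le P(0|1)+\eta$. This contradicts the margin in (ii). $\square$

### Proof of Proposition 4

Necessity is (2.1). For sufficiency, we start with $\mathcal Z=\mathcal T=\{1,\dots,n\}$ and $\tau(t)=t$.

A *cost vector* $c$ has coordinates $c(z,t)\in[0,1]$ for $z\ne t$. We set $c(t,t)=0$ and $U_z(t)=-c(z,t)$. A response vector $R:\mathcal Z\to\mathcal T$ is *feasible* at $c$ if some continuous, strictly increasing functions $V_t$ make $R(z)$ the unique maximizer of $V_t(-c(z,t))$ for every $z$.

Let $N=n^2$. Call $j\in\{0,\dots,N-1\}$ a *gap* of $c$ if no coordinate of $c$ lies in the open interval $(j/N,(j+1)/N)$. There are fewer than $N$ coordinates, so a gap always exists.

Let $G_j(c)$ be the directed graph with an arc $z\to t$ whenever $z\neq t$ and $c(z,t)\le j/N$. A *sink component* is a strongly connected component that no arc leaves. Finally, define the *entries* of $R$ into a set $B$ by
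$$E(R,B)=\{t\in B:R(t)=t\}\ \cup\ \big(R(B)\setminus B\big).$$

**Lemma 2 (Response vectors with a single entry).** *For every $c$, there is a feasible $R$ such that:*

*(a) $c(z,R(z))<1$ for all $z$;*

*(b) for every gap $j$, each $z$ with $R(z)=z$ lies in a sink component of $G_j(c)$;*

*(c) for every gap $j$, each sink component $B$ of $G_j(c)$ has $|E(R,B)|=1$.*

*Proof.* Let $j_1<\dots<j_m$ be the gaps. No arc of $G_{j_{l-1}}$ leaves a sink component of $G_{j_l}$, so this component contains a sink component of $G_{j_{l-1}}$. In each sink component of $G_{j_m}$, we can therefore pick one *root* that lies in a sink component at every gap.

We define $R$ in rounds. Round $k$ has a treatment $t_k$ and a threshold $\gamma_k$. It sets $R(z)=t_k$ for every $z$ that is still unassigned and has $c(z,t_k)\le\gamma_k$.

- The first rounds go through the roots $r$, with $t_k=r$ and $\gamma_k=0$. No zero-cost arc joins two roots, so each root gets $R(r)=r$.
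- Each later round picks a pair $(z,t)$ of least cost among those with $z$ unassigned and $t$ assigned. It uses $t_k=t$ and $\gamma_k=c(z,t)$.

There are at most $n$ rounds, and $R(z)=t_k$ for the first $k$ such that $c(z,t_k)\le\gamma_k$. At the finitely many relevant points $x\in[-1,0]$, let
$$V_t(x)=\frac x2-\min\{k:\ t_k=t,\ \gamma_k\ge-x\},\qquad\min\emptyset=n+1.$$
These values are strictly increasing in $x$, and they make $R(z)$ the unique maximizer under each $z$. Interpolating them shows that $R$ is feasible.

Every vertex has a path to a root in $G_{j_m}$. As long as some vertex is unassigned, an arc of $G_{j_m}$ thus leads from an unassigned vertex to an assigned one. Hence $\gamma_k\le j_m/N<1$ for all $k$, which proves (a). Only roots have $R(z)=z$, which proves (b).

For (c), let $k$ be the first round that assigns a member of $B$. Zero-cost arcs do not leave $B$, so the round of a root $r$ can assign members of $B$ only if $r\in B$. Moreover, $B$ contains at most one root, as it is strongly connected in $G_{j_m}$. No root round after round $k$ therefore assigns a member of $B$.

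While $B$ is partly assigned, strong connectivity gives an arc of $G_j$ from its unassigned part to its assigned part. The remaining rounds then have thresholds at most $j/N$. Since no arc of $G_j$ leaves $B$, they assign members of $B$ only to other members of $B$. Hence $E(R,B)=\{t_k\}$. $\square$

**Step 1: a population that varies continuously with costs.** Let $O_R$ be the set of cost vectors at which $R$ is feasible and satisfies (a)–(c). We claim that it is relatively open in the cube.

Feasibility and (a) are strict inequalities. If $j$ is not a gap of $c$, it is not a gap of any nearby $c'$. If $j$ is a gap of both and $\|c-c'\|_\infty<1/N$, then $G_j(c')=G_j(c)$. So (b) and (c) also persist near $c$.

By Lemma 2, the finitely many sets $O_R$ cover the cube. Take a continuous partition of unity $(\phi_R)$ with $\phi_R(c)>0$ only if $c\in O_R$, and define
$$Q_c(t|z)=\sum_R\phi_R(c)\,\mathbf 1(R(z)=t).$$
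The matrix $Q_c$ is continuous in $c$, and it is generated by an index model with mean values $-c$.

**Step 2: strict inequalities.** Suppose that $P$ is positive and that $C(B)>1$ whenever $|B|\ge2$. Consider the map that replaces each coordinate $c(z,t)$ with the projection on $[0,1]$ of
$$c(z,t)+Q_c(t|z)-P(t|z).$$
By Brouwer's theorem, it has a fixed point $c$. Write $Q=Q_c$.

If $c(z,t)=1$, then (a) gives $Q(t|z)=0<P(t|z)$, and the map would lower that coordinate. So all costs are below one. For $z\ne t$, it follows that
$$Q(t|z)\le P(t|z),\qquad\text{with equality if }c(z,t)>0.$$
In particular, $Q(z|z)\ge P(z|z)>0$ for all $z$.

Suppose that $c(z,t)=0$ for some $z\ne t$, and take any gap $j$. Since $Q(z|z)>0$, property (b) puts $z$ in a sink component $B$ of $G_j(c)$. This component also contains $t$, so $|B|\ge2$. All costs $c(w,s)$ with $w\in B$ and $s\notin B$ are positive, so $Q(s|w)=P(s|w)$ for these pairs. Using (c),
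$$C(B)\le\sum_{s\in B}Q(s|s)+\sum_{s\notin B}\max_{w\in B}Q(s|w)\le\sum_R\phi_R(c)\,|E(R,B)|=1.$$
This is a contradiction. Hence all costs are positive, which gives both $Z^*(t)=\{t\}$ and $Q=P$.

**Step 3: weak inequalities.** For given mean values, the rationalizable matrices are the mixtures of the feasible response vectors. There are finitely many sets of response vectors. The matrices that can be rationalized with $Z^*(t)=\{t\}$ therefore form a finite union of polytopes, which is closed.

If $P$ satisfies (3.3), let
$$P_\epsilon(t|z)=(1-2\epsilon)P(t|z)+\epsilon\,\mathbf 1(t=z)+\epsilon/n,\qquad0<\epsilon<1/2.\tag{A.1}$$
This matrix is positive. Its covering sums are $(1-2\epsilon)C(B)+\epsilon|B|+\epsilon$, which exceed one when $|B|\ge2$. Step 2 rationalizes $P_\epsilon$, and letting $\epsilon\to0$ shows that $P$ is rationalizable.

**Step 4: a general map $\tau$.** Define a square matrix by $\hat P(s|t)=P(s|\tau(t))$. Its covering sum on a set $D\subset\mathcal T$ is at least $C(\tau(D))$, term by term. By Step 3, $\hat P$ is rationalized by finitely many utility profiles and by mean values $\hat U$ with $\hat U_s(s)>\hat U_t(s)$ for $t\ne s$. After an increasing change of scale, all mean values lie in $[-1,0]$. After adding small constants to the functions $V_s$, no two treatments are tied at any combination of these values.

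For $z\in\tau(\mathcal T)$, set
$$U_z(s)=\max_{t:\,\tau(t)=z}\hat U_t(s).$$
An observation that chooses $s$ under $U_z$ also chooses $s$ under the $\hat U_t$ that attains this maximum. So $s$ has probability at most $P(s|z)$. As both rows add up to one, equality holds for all $s$.

Enumerate the remaining instrument values as $w_1,w_2,\dots$, and set $U_{w_k}(s)=-1-k$ for all $s$. For each observation, draw a treatment $D_k$ from $P(\cdot|w_k)$. Redefine its utilities below $-1$ by interpolating
$$V_s(-1-k)=-M-2k+\mathbf 1(s=D_k).$$
For large $M$, these functions are strictly increasing, and the observation chooses $D_k$ under $w_k$. The resulting model rationalizes $P$ and has $Z^*(s)=\{\tau(s)\}$ for all $s$. $\square$

## Appendix B. Proofs for Section 4

### Proof of Proposition 5

We use a theorem of Petrank (1994). There is a $\gamma>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. Fix a rational $\delta\in(0,\gamma/66)$.

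**The reduction.** Given a graph $G$, let $H$ have the vertices $(v,j)$, where $v$ is a vertex of $G$ and $j\in\{1,2,3\}$. Join $(v,j)$ to $(v,k)$ for $j\ne k$. Join $(v,j)$ to $(v',j)$ when $v$ and $v'$ are adjacent in $G$. Let $\mathcal Z=\mathcal T$ consist of $0$, the vertices of $H$, and the edges of $H$.

Let $M_0=\emptyset$, let $M_t=\{t\}$ for a vertex $t$, and let $M_e$ be the pair of endpoints of an edge $e$. Define $P^\circ(t|z)=1/3$ for $t\in M_z$, and put the remaining probability on treatment $0$.

Set $U_z(0)=0$ and, for $t\ne0$,
$$\exp U_z(t)=\begin{cases}1&\text{if }z=t,\\ \theta&\text{if $z$ is an edge and }t\in M_z,\\ 1/8&\text{otherwise.}\end{cases}$$
These mean values satisfy restriction (a) if $\theta=1/2$, and restriction (b) if $\theta=1$. Let $L$ be the matrix of multinomial logit probabilities at $U$, and let
$$P=(1-\delta)P^\circ+\delta L.$$
This matrix is positive, rational, and computable in polynomial time.

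**If $G$ is 3-colorable, the first case holds.** Take a proper coloring and permute the three colors uniformly at random. Let $A$ be the resulting set of pairs (vertex, color). It contains each vertex of $H$ with probability $1/3$, and it never contains both endpoints of an edge of $H$.

Let the shocks be noise plus $\log4$ on $A$, plus zero for treatment $0$, and plus $-1$ elsewhere. Under $z$, an observation chooses the element of $A\cap M_z$ if there is one, and $0$ otherwise. This generates $P^\circ$. Mixing in a fraction $\delta$ of observations with independent Gumbel shocks gives an LS model that generates $P$.

**If every coloring leaves a fraction $\gamma$ of monochromatic edges, the second case holds.** Suppose instead that some $P'$ generated as in the statement has $d(P,P')\le\delta$. Then $d(P^\circ,P')\le\epsilon\equiv2\delta$. By (4.1), for every vertex $t$ and every edge $e$ of $H$,
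$$\tfrac13-\epsilon\le\Pr(t\in A_i)\le\tfrac13+\epsilon,\qquad\Pr(M_e\cap A_i\ne\emptyset)\ge\tfrac23-\epsilon.$$
Hence $\Pr(M_e\subset A_i)\le3\epsilon$. By Bonferroni's inequality, $A_i$ contains one of $(v,1),(v,2),(v,3)$ with probability at least $1-12\epsilon$.

Color $v$ with the smallest $j$ such that $(v,j)\in A_i$, and arbitrarily if there is none. An edge of $G$ is then monochromatic with probability at most
$$2\times12\epsilon+3\times3\epsilon=66\delta<\gamma.$$
Some coloring therefore has a fraction of monochromatic edges below $\gamma$, a contradiction. $\square$

### Proof of Proposition 6

The ten values are $x,a,\bar a,b,\bar b$ and their primed copies. The table gives the nonzero propensity scores, in percent. The primed rows are obtained by exchanging primed and unprimed symbols.

| $z$ | $P(\cdot\mid z)$ |
|---|---|
| $x$ | $x$: 100 |
| $a$ | $x$: 96, $\ \bar a$: 4 |
| $\bar a$ | $a$: 96, $\ b$: 3, $\ b'$: 1 |
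| $b$ | $x$: 95, $\ \bar b$: 5 |
| $\bar b$ | $b$: 95, $\ a$: 2, $\ a'$: 3 |

We show that this matrix satisfies (3.3), and that no additive model with $Z^*(t)=\{t\}$ generates it, even if the shocks need not have a density or full support. As in Step 3 above, such models generate a closed set of matrices. The perturbation (A.1), for small $\epsilon$, then proves the proposition.

**The covering inequalities hold.** This is clear if $B$ is a singleton or contains $x$ or $x'$. Otherwise, following the most likely choices $\bar a\to a\to x$ and $\bar b\to b\to x$, or their primed versions, leads out of $B$. Each treatment at which such a path exits contributes at least 95 to $C(B)$, so two distinct exits suffice. Up to priming, the remaining sets are
$$\{a,\bar a\},\quad\{b,\bar b\},\quad\{a,b\},\quad\{a,\bar a,b\},\quad\{a,b,\bar b\},\quad\{a,\bar a,b,\bar b\}.$$
Their covering sums are 100, 100, 105, 102, 103 and 100.

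**No additive model generates the matrix.** Suppose that one does. We ignore null sets and write $R(z)=T_i(z)$. Let
$$v_t=U_t(t)+u_{it},\qquad c(z,t)=U_t(t)-U_z(t),\qquad W_z=\max_t\,(v_t-c(z,t)).$$
Costs are positive for $z\neq t$, and $v_t\le W_t$. Therefore
$$R(z)=t\ne z\quad\Longrightarrow\quad W_z\le W_t-c(z,t)<W_t.\tag{B.1}$$

*Step 1: the response groups.* By (B.1), the events $R(a)=\bar a$ and $R(\bar a)=a$ are disjoint. Their probabilities add up to one, so $R(a)=x$ if and only if $R(\bar a)=a$. Likewise, $R(b)=x$ if and only if $R(\bar b)=b$.

Apply Proposition 1 to $\{a,\bar a,b,\bar b\}$. Only $x$, $b'$ and $a'$ can contribute, with at most 96, 1 and 3 percent. All three bounds must be attained, and the events
$$E_0=\{R(a)=x\},\qquad E_1=\{R(\bar a)=b'\},\qquad E_2=\{R(\bar b)=a'\}$$
partition the population. On $E_1$, we have $R(a)=\bar a$. On $E_2$, we have $R(\bar a)=b$ and $R(b)=\bar b$. The same facts hold for the primed events $E_0',E_1',E_2'$.

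*Step 2: a cost comparison.* Since $96>95$, some observations in $E_0$ have $R(b)=\bar b$. By Step 1, they have $R(\bar b)=a$. For them,
$$v_x-c(b,x)\le W_b<W_{\bar b}\le W_a-c(\bar b,a)=v_x-c(a,x)-c(\bar b,a).$$
Thus $c(b,x)>c(a,x)+c(\bar b,a)$. It follows that
$$W_{\bar b}\le W_a-c(\bar b,a)\qquad\text{outside }E_2.\tag{B.2}$$
Indeed, if $R(\bar b)=a$, this is (B.1). If $R(\bar b)=b$, then $R(b)=x$ and $W_{\bar b}<v_x-c(b,x)<W_a-c(\bar b,a)$.

*Step 3: $v_{a'}-v_{b'}$ differs widely between $E_1$ and $E_2$.* Let
$$\Delta=\big(v_{a'}-c(\bar b,a')\big)-\big(v_{b'}-c(\bar a,b')\big).$$
On $E_2$, (B.1) gives
$$\Delta\ge W_{\bar b}-W_{\bar a}>W_b-W_{\bar a}\ge c(\bar a,b).$$
On $E_1$, (B.1) and (B.2) give
$$\Delta\le W_{\bar b}-W_{\bar a}<W_{\bar b}-W_a\le-c(\bar b,a).$$

*Step 4: the primed half limits this difference.* Apply Proposition 1 to the eight values other than $x$ and $x'$. Only $x$ and $x'$ can contribute, and both must. So $z_x\in\{a,b\}$, and Step 2 gives $z_x=a$. Similarly, $z_{x'}=a'$. Hence $E_0\cup E_0'$ is the whole population, and $E_1\cup E_2\subset E_0'$.

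Every observation in $E_1$ therefore has $R(\bar a')=a'$, which implies
$$v_{a'}-v_{b'}>-c(\bar a',b').$$
Every observation in $E_2$ has $R(\bar b')\in\{a',b'\}$. The event $E_2$ has probability 3 percent, and $P(a'|\bar b')$ is 2 percent. Some observations in $E_2$ thus have $R(\bar b')=b'$, which implies
$$v_{a'}-v_{b'}<c(\bar b',a').$$

Compare one of these observations with one in $E_1$. Since $\Delta$ differs from $v_{a'}-v_{b'}$ by a constant, Step 3 yields
$$c(\bar a,b)+c(\bar b,a)<c(\bar a',b')+c(\bar b',a').$$
Exchanging the two halves gives the reverse strict inequality, a contradiction. $\square$
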